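# Two Steps to One Point: Simplifying and Sharpening the Convergence Proof of Flow Matching in PDE Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching can serve as a PDE solver only if its samples concentrate at the unique solution. FlowPDE (Li et al., 2026) supports this with a Wasserstein convergence theorem, whose proof uses three lemmas, a three-term differential inequality and a recursive Grönwall argument. In this work, we replace that proof with two elementary steps: an Euler step contracts the error, and the mean square of an affine function controls its endpoint value. The resulting bound is $M(1-T)+2\bar\epsilon_T$, where $M$ is the initial distance to the solution, $T$ is the stopping time and $\bar\epsilon_T$ is the velocity error. It holds on every time grid and implies all the rates claimed in FlowPDE. One correction is unavoidable. The error assumption printed in FlowPDE differs from the one its proof uses, and we show that the theorem is false under the printed version. Our proof uses exactly the version on which the original proof relies. We also recover the original rate from the printed version under two regularity conditions, neither of which can be dropped.

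## 1. Introduction

Flow Matching (Lipman et al., 2023; Liu et al., 2022) generates a sample by integrating a learned velocity field from a random starting point. When the target is the solution of a well-posed PDE, only one output is correct. A guarantee must therefore show that the initial randomness disappears, and that the errors of the network and the integrator stay small.

FlowPDE (Li et al., 2026) offers two results in this direction. Its Theorem 3.1 rewrites energy descent as a flow on the unit time interval, by a short calculation. Its Theorem D.6, supported by Theorem D.4, is the convergence guarantee. For Euler sampling with mesh size $\Delta_T$, stopped at time $T<1$, it asserts that the output law $\widetilde\pi_{\theta,T}$ satisfies

$$
W_2(\widetilde\pi_{\theta,T},\delta_{\mathbf x^*})=\mathcal O\Big(1-T+\frac{\Delta_T+\bar\epsilon_T}{1-T}\Big). \tag{1}
$$

This result accounts for nearly all the mathematical work in that paper, and we treat it as the main theorem. We also prove the reparameterization result.

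The original proof of Eq. (1) differentiates the mean squared error along an interpolated trajectory, splits the derivative into three terms, and integrates an exponential growth estimate. However, the flow toward a single point is linear and contracting, so there is no growth to estimate. We work directly with the Euler iterates and add up their errors. What remains is to pass from errors at grid times to an error integrated over time. Such a passage usually requires regularity of the network. Here it does not, because within each step the error multiplied by $1-t$ is affine in $t$.

The argument also shows which hypothesis is needed. FlowPDE assumes that the network is accurate along the *exact* path, but its proof uses accuracy at the *sampler's* states. We prove the theorem under the latter hypothesis in Section 3, and examine the former in Section 4.

## 2. Preliminaries

### 2.1. Flow Matching with a One-Point Target

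We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. By definition of the Wasserstein-2 distance, $W_2(\mathrm{Law}\,X,\mathrm{Law}\,Y)\le\|X-Y\|$, with equality when $Y$ is constant.

**Exact path** Translate coordinates so that the PDE solution is $\mathbf x^*=\mathbf 0$. Let $\mathbf x_0\sim\pi_0$ and $M=\|\mathbf x_0\|$. As in FlowPDE (its Eq. (45)), $M$ is finite. The straight path and its velocity field are

$$
\mathbf x_t=(1-t)\mathbf x_0,\qquad \boldsymbol v_t(\mathbf x)=-\frac{\mathbf x}{1-t}. \tag{2}
$$

We denote the law of $\mathbf x_t$ by $\pi_t$, so that $\pi_1=\delta_{\mathbf x^*}$.

**Euler sampler** Fix a grid $0=t_0<\dots<t_n=T<1$. Repeated grid points would have no effect and are omitted. Put $h_k=t_{k+1}-t_k$ and $\Delta_T=\max_k h_k$. For a measurable learned field $\boldsymbol v_{\theta,t}$, the sampler is

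$$
\mathbf y_0=\mathbf x_0,\qquad \mathbf y_{k+1}=\mathbf y_k+h_k\boldsymbol v_{\theta,t_k}(\mathbf y_k), \tag{3}
$$

and $\widetilde\pi_{\theta,T}$ is the law of $\mathbf y_n$.

**Velocity error** Let $\epsilon_t\ge0$ satisfy $\int_0^T\epsilon_t^2\,\mathrm dt\le\bar\epsilon_T^2$. Two accuracy conditions appear in FlowPDE.

**Assumption 2.1** (Error on the exact path)**.** For $t\in[0,T]$, we have $\|\boldsymbol v_{\theta,t}(\mathbf x_t)-\boldsymbol v_t(\mathbf x_t)\|\le\epsilon_t$.

**Assumption 2.2** (Error at the sampler's states)**.** For each $k<n$ and almost every $t\in[t_k,t_{k+1}]$, the vector

$$
\mathbf e_k(t):=\boldsymbol v_{\theta,t_k}(\mathbf y_k)-\boldsymbol v_t(\mathbf y_k)
$$

satisfies $\|\mathbf e_k(t)\|\le\epsilon_t$.

The first condition is Assumption D.3 as printed. The second is the last inequality in Eq. (39) of FlowPDE, which is the only step of its proof that invokes Assumption D.3.

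### 2.2. Error Analysis of Deterministic Samplers

**Continuous-time arguments** Benton et al. (2024) control the learned ODE through the Alekseev–Gröbner formula and Grönwall's lemma, assuming a Lipschitz network and leaving discretization aside. Jiao et al. (2024, Appendix C) treat discretization by a coupling argument, which the proof in FlowPDE resembles.

**Discrete recursions** Beyler and Bach (2025) and Brosse and Dalalyan (2026) divide each step into truncation, propagation and learning errors. These analyses cover general targets. They need separate truncation and stability estimates, and they assume accuracy at the grid times. Beyler and Bach also explain the difference between measuring the error on the exact process and on the sampler. Zhou (2026) shows that accuracy on the exact process alone does not ensure Wasserstein convergence.

**Ideas we borrow** Euler's method is exact on straight flows (Liu et al., 2022). Its step is a convex combination of the current state and the predicted target, as in DDIM and EDM (Song et al., 2021; Karras et al., 2022). Permenter and Yuan (2023) interpret this step as inexact gradient descent on a squared distance, and Zhou (2026) uses the resulting contraction for a one-point target within a counterexample. Our first step is this known contraction. The inequality in our second step is the degree-one inverse trace inequality of finite element analysis (Warburton and Hesthaven, 2003), which we reprove. Our contribution is to observe that it applies to the velocity error, so that these two facts give the entire theorem.

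## 3. Method

We first prove the convergence theorem and deduce the rates of FlowPDE. We then derive the reparameterization of energy descent.

### 3.1. Euler Sampling as a Contraction

**Theorem 3.1** (Convergence to the one-point target)**.** *Under Assumption 2.2, on every grid,*

$$
W_2(\widetilde\pi_{\theta,T},\pi_T)\le2\bar\epsilon_T,\qquad
W_2(\widetilde\pi_{\theta,T},\pi_1)\le M(1-T)+2\bar\epsilon_T. \tag{4}
$$

*Proof.* **Step 1: contraction.** Let $r_k=(1-t_{k+1})/(1-t_k)\in(0,1)$. Eqs. (2) and (3) give

$$
\mathbf y_{k+1}=r_k\mathbf y_k+h_k\mathbf e_k(t_k),\qquad \mathbf x_{t_{k+1}}=r_k\mathbf x_{t_k}.
$$

Subtract these identities. Since $r_k\le1$ and $\mathbf y_0=\mathbf x_0$, the triangle inequality yields

$$
\|\mathbf y_n-\mathbf x_T\|\le\sum_{k<n}h_k\|\mathbf e_k(t_k)\|. \tag{5}
$$

**Step 2: endpoint bound.** The mean square of an affine function on an interval is at least a quarter of its squared norm at the left endpoint, because

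$$
\int_0^1|\mathbf a+\lambda\mathbf b|^2\,\mathrm d\lambda=\tfrac14|\mathbf a|^2+\tfrac1{12}|3\mathbf a+2\mathbf b|^2 .
$$

For each value of $\mathbf x_0$, the function $(1-t)\mathbf e_k(t)=\mathbf y_k+(1-t)\boldsymbol v_{\theta,t_k}(\mathbf y_k)$ is affine in $t$. Apply the bound on $[t_k,t_{k+1}]$ and take expectations:

$$
h_k\|\mathbf e_k(t_k)\|^2\le4\int_{t_k}^{t_{k+1}}\Big(\frac{1-t}{1-t_k}\Big)^2\|\mathbf e_k(t)\|^2\,\mathrm dt\le4\int_{t_k}^{t_{k+1}}\epsilon_t^2\,\mathrm dt. \tag{6}
$$

Since $\sum_kh_k\le1$, Cauchy–Schwarz and Eqs. (5) and (6) give $\|\mathbf y_n-\mathbf x_T\|\le2\bar\epsilon_T$. This proves the first claim. The second follows from $\|\mathbf x_T\|=M(1-T)$. □

**Corollary 3.2** (Rates in FlowPDE Theorems D.4 and D.6)**.** *Under Assumption 2.2,*

$$
W_2(\widetilde\pi_{\theta,T},\pi_T)\le2\,\frac{\Delta_T+\bar\epsilon_T}{1-T},\qquad
W_2(\widetilde\pi_{\theta,T},\pi_1)\le M(1-T)+2\,\frac{\Delta_T+\bar\epsilon_T}{1-T}.
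$$

*The second distance tends to zero if $T\to1$ and $\Delta_T+\bar\epsilon_T=o(1-T)$. It is $\mathcal O(\sqrt{\Delta_T+\bar\epsilon_T})$ if $1-T\asymp\sqrt{\Delta_T+\bar\epsilon_T}$.*

*Proof.* Use $\bar\epsilon_T\le(\Delta_T+\bar\epsilon_T)/(1-T)$ in Eq. (4). □

**Comparison with the original proof** Theorem 3.1 is stronger than its corollary. Convergence needs only $T\to1$ and $\bar\epsilon_T\to0$, and the rate is linear in $\bar\epsilon_T$ when $1-T=\mathcal O(\bar\epsilon_T)$. Table 1 lists what the proof saves. The singular Grönwall factor in FlowPDE comes from its Lemma D.2, which states $\boldsymbol v_t(\mathbf x)-\boldsymbol v_t(\mathbf x')=(\mathbf x-\mathbf x')/(1-t)$. By Eq. (2), the correct sign is negative.

*Table 1.* Ingredients of the two proofs.

| | FlowPDE, Appendix D | Theorem 3.1 |
|---|---|---|
| Accuracy condition used | Assumption 2.2 | Assumption 2.2 |
| Uniform bound on the velocity | Required | Not required |
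| Evolution of the error | Three-term differential inequality | One exact recursion |
| Local estimates | Velocity lemma and two uses of Young's inequality | One completed square |
| Accumulation | Grönwall on each step, then recursion | Triangle inequality and Cauchy–Schwarz |
| Bound on $W_2(\widetilde\pi_{\theta,T},\pi_T)$ | $\mathcal O\big((\Delta_T+\bar\epsilon_T)/(1-T)\big)$ | $2\bar\epsilon_T$ |

**Role of the step size** Assumption 2.2 compares the two fields at different times, so $\bar\epsilon_T$ can depend on the grid. For the exact field $\boldsymbol v_\theta=\boldsymbol v$, we have $\mathbf e_k(t)=\frac{t-t_k}{1-t}\mathbf x_0$, and $\bar\epsilon_T=M\Delta_T/\sqrt{1-T}$ is admissible. Eq. (5) has no such offset, and its right side vanishes in this case. If accuracy is instead assumed at the grid times, in the form $\sum_kh_k\|\mathbf e_k(t_k)\|^2\le\bar\epsilon_T^2$, then Eq. (5) and Cauchy–Schwarz already give Eq. (4), with $1$ in place of $2$.

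### 3.2. Energy Descent as a Change of Clock

FlowPDE models a classical solver for a problem $P$ by the gradient flow of an energy $\Phi=\Phi_P$. Its Theorem 3.1 proposes a velocity and checks that it lowers the energy at the required rate. This is the normalized gradient field of Morse theory (Milnor, 1963, §3), and it can be derived by dividing two derivatives.

**Proposition 3.3** (Energy-normalized descent)**.** *Let $\Phi\ge0$ be $C^1$, with $\Phi(\mathbf x^*)=0<\Phi(\mathbf x_0)$. Let the solver trajectory $\mathbf z$ satisfy $\mathbf z'=-\nabla\Phi(\mathbf z)$, start at $\mathbf x_0$ and converge to $\mathbf x^*$. Then it has a reparameterization $(\boldsymbol\xi_t)_{t\in[0,1]}$ from $\mathbf x_0$ to $\mathbf x^*$ with $\Phi(\boldsymbol\xi_t)=(1-t)\Phi(\mathbf x_0)$ and conditional law $p_t(\cdot\mid\mathbf x_0,P)=\delta_{\boldsymbol\xi_t}$. Whenever $t<1$ and $\nabla\Phi(\boldsymbol\xi_t)\neq\mathbf 0$,*

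$$
\frac{\mathrm d\boldsymbol\xi_t}{\mathrm dt}=-\frac{\Phi(\mathbf x_0)}{|\nabla\Phi(\boldsymbol\xi_t)|^2}\,\nabla\Phi(\boldsymbol\xi_t). \tag{7}
$$

*Proof.* Set $\mathbf z(\infty)=\mathbf x^*$ and $\tau(s)=1-\Phi(\mathbf z(s))/\Phi(\mathbf x_0)$. Then $\tau'=|\mathbf z'|^2/\Phi(\mathbf x_0)$. Thus $\tau$ maps $[0,\infty]$ monotonically onto $[0,1]$, and $\mathbf z$ is constant on any interval where $\tau$ is constant. Hence $\boldsymbol\xi_{\tau(s)}:=\mathbf z(s)$ is well defined and has the stated energy. It is deterministic given $(\mathbf x_0,P)$, so its law is a point mass. Where $\tau'>0$, its derivative is $\mathbf z'/\tau'$, which is Eq. (7). □

## 4. Assumption Analysis

We now turn to Assumption 2.1. We show that it does not imply Eq. (1), and then give conditions under which it does.

### 4.1. Without Regularity

**Proposition 4.1** (An accurate field that never moves the sample)**.** *Suppose $M>0$. For every grid and every $\eta>0$, there is a smooth field that satisfies Assumption 2.1 with $\bar\epsilon_T=\eta$ and has $W_2(\widetilde\pi_{\theta,T},\pi_1)=M$.*

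*Proof.* Using narrow bumps, choose a smooth function $b:[0,T]\to[0,1]$ that equals $1$ at every grid point and satisfies $\int_0^Tb^2\,\mathrm dt\le\eta^2/M^2$. Put $\boldsymbol v_{\theta,t}=(1-b(t))\boldsymbol v_t$. Since $\boldsymbol v_t(\mathbf x_t)=-\mathbf x_0$, Assumption 2.1 holds with $\epsilon_t=Mb(t)$. The learned field vanishes at every grid time, so $\mathbf y_n=\mathbf x_0$. □

Take $1-T=1/m$, $\Delta_T\le1/m^2$ and $\eta=1/m^2$, and let $m\to\infty$. Then $\Delta_T+\bar\epsilon_T=o(1-T)$, while the distance remains $M$. This contradicts Theorem D.6 as printed, so any correct proof must amend its hypothesis.

### 4.2. With Regularity

Let $D_t(\mathbf x)=\mathbf x+(1-t)\boldsymbol v_{\theta,t}(\mathbf x)$ be the network's prediction of the solution, called $x$-prediction in FlowPDE. For the exact field, $D_t$ is constant.

**Theorem 4.2** (Convergence from accuracy on the exact path)**.** *Suppose that Assumption 2.1 holds, that **(i)** every $D_t$ is $2$-Lipschitz, and that **(ii)** $t\mapsto\epsilon_t$ has total variation at most $K$ on $[0,T]$. Then*

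$$
W_2(\widetilde\pi_{\theta,T},\pi_T)\le\frac{K\Delta_T+\bar\epsilon_T}{1-T},\qquad
W_2(\widetilde\pi_{\theta,T},\pi_1)\le M(1-T)+\frac{K\Delta_T+\bar\epsilon_T}{1-T}.
$$

For bounded $K$, this is exactly the rate in Eq. (1). The proof, given in Appendix A.1, is a telescoping sum. Condition (i) holds whenever $\boldsymbol v_{\theta,t}$ is $(1-t)^{-1}$-Lipschitz, as the exact field is.

**Ablation of the two conditions** The fields in Proposition 4.1 have $D_t(\mathbf x)=b(t)\mathbf x$ and so satisfy (i). Hence (ii) cannot be dropped. Appendix A.2 gives a field with $K=0$, arbitrarily small $\bar\epsilon_T$ and infinite Wasserstein error. Hence (i) cannot be dropped either.

## 5. Conclusion

We gave a two-step proof that Euler sampling of a straight flow converges to a one-point target. From the accuracy condition used in the original argument, it yields every rate claimed in FlowPDE, with explicit constants and no singular factor at the terminal time. We also showed that accuracy along the exact path is insufficient, and that two regularity conditions restore the original bound in that setting.

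## A. Proofs

### A.1. Proof of Theorem 4.2

*Proof.* Following Beyler and Bach (2025, §4), we propagate the error through the learned step. With $r_k$ as in Theorem 3.1, this step is

$$
F_k(\mathbf x)=\mathbf x+h_k\boldsymbol v_{\theta,t_k}(\mathbf x)=r_k\mathbf x+(1-r_k)D_{t_k}(\mathbf x).
$$

By (i), its Lipschitz constant is at most $2-r_k\le1/r_k$. Since $\mathbf x_{t_{k+1}}=\mathbf x_{t_k}+h_k\boldsymbol v_{t_k}(\mathbf x_{t_k})$, Assumption 2.1 gives $\|F_k(\mathbf x_{t_k})-\mathbf x_{t_{k+1}}\|\le h_k\epsilon_{t_k}$. Thus $E_k=\|\mathbf y_k-\mathbf x_{t_k}\|$ satisfies $E_{k+1}\le E_k/r_k+h_k\epsilon_{t_k}$, and so

$$
(1-t_{k+1})E_{k+1}\le(1-t_k)E_k+h_k\epsilon_{t_k}.
$$

Let $K_k$ be the variation of $\epsilon$ on $[t_k,t_{k+1}]$, so that $\epsilon_{t_k}\le\epsilon_t+K_k$ on that interval. Summing over $k$ and using $E_0=0$,

$$
(1-T)E_n\le\int_0^T\epsilon_t\,\mathrm dt+\sum_kh_kK_k\le\bar\epsilon_T+K\Delta_T.
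$$

This is the first claim. Adding $\|\mathbf x_T\|=M(1-T)$ gives the second. □

### A.2. Failure Without Spatial Regularity

The following example uses amplification of Gaussian tails, as do the examples of Beyler and Bach (2025) and Zhou (2026). Let $d=1$, $\pi_0=\mathcal N(0,1)$, $n\ge2$ and $\eta>0$, and define

$$
v_{\theta,t}(x)=v_t(x)+\eta\exp\Big(\frac{x}{1-t}-1\Big).
$$

Since $\mathbb E\exp(2x_0-2)=1$, Assumption 2.1 holds with the constant function $\epsilon_t=\eta$, so $K=0$. The rescaled iterates $w_k=y_k/(1-t_k)$ satisfy

$$
w_0=x_0,\qquad w_{k+1}=w_k+a_k\exp(w_k),\qquad a_k=\frac{\eta h_k\exp(-1)}{1-t_{k+1}}>0.
$$

For $x_0>0$, it follows that $w_n\ge w_2\ge a_1\exp(a_0\exp(x_0))$. This function is not square integrable against the Gaussian density on $(0,\infty)$. Therefore $W_2(\widetilde\pi_{\theta,T},\pi_1)=\infty$.

## B. Limitations

Assumption 2.2 concerns the states visited by the sampler, which the training loss does not control directly. Theorem 4.2 is closer to the training objective, but its regularity conditions must be checked separately for a given network. Like the original result, our bounds concern straight paths with a one-point target and do not cover partial observation. Finally, the simplification lies in the convergence theorem. The original verification of the energy-normalized velocity is already only a few lines, and we do not claim that Proposition 3.3 shortens it.
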